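\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\Order}{\mathrm{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\title{A Short Proof of the Sample Complexity Bound for\\ Identifying the Nonredundancy of Nontransitive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dueling bandit, a learner sees a win-lose relation on $n$ items only through noisy comparisons. If the relation is nontransitive, as in rock-paper-scissors, rational play may need every item, and the game is then called non-redundant. Lu and Kijima (2025) bounded the number of rounds needed to identify this property by $\Order\bigl(\frac{U^2}{\max\{\alpha^2,\pi_{\min}^2\}}\log\frac{n}{\delta}\bigr)$. Here $U$ bounds a condition number of the pay-off matrix, $\alpha\le 1/n$ is a margin, $\pi_{\min}$ is the least equilibrium probability, and $\delta$ is the error probability. We derive this bound from one linear identity and one application of Hoeffding's inequality, replacing their algorithm by a sign test on a kernel vector of the empirical matrix. The proof gives more: $\lceil 8nU^2\log(2n^2/\delta)\rceil$ rounds suffice, with no margin. The same identity extends their computer-aided lower bound to every odd $n$.
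\end{abstract}

\section{Introduction}

\paragraph{Dueling bandits}
In the dueling bandit model of Yue and Joachims~\cite{YJ09}, a learner compares two items at a time and observes a random outcome. The usual goal is to find a best item. A \emph{nontransitive} relation, such as Jan-ken (rock-paper-scissors), need not have one. It is then natural to view the relation as a symmetric zero-sum game with a skew-symmetric pay-off matrix $A$, and to ask which items rational players use.

\paragraph{Completely mixed Nash}
A game is \emph{non-redundant} if each of its Nash equilibria gives positive probability to every item. Kaplansky~\cite{Kap45} showed that an $n\times n$ skew-symmetric matrix has this property exactly when its kernel is spanned by a positive vector. This forces $n$ to be odd. For example, the kernel of Jan-ken is spanned by $(1/3,1/3,1/3)$.

\paragraph{Problem and contribution}
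Lu and Kijima~\cite{LK25} asked how many rounds are needed to identify whether an unknown $A$ is non-redundant, when every pair duels once per round. They introduced a condition number $\varphi(A)$ and assumed that a bound $U\ge\varphi(A)$ is known. Their main theorem \cite[Thm.~10]{LK25} states that
\begin{equation}\label{eq:LK}
 \Order\!\left(\frac{U^2}{\max\{\alpha^2,\pi_{\min}^2\}}\log\frac{n}{\delta}\right)
\end{equation}
rounds suffice for error probability $\delta$. Here $\pi_{\min}$ is the least equilibrium probability of a non-redundant game, and either answer is allowed if $0<\pi_{\min}<\alpha$. Their algorithm has four exits, two of them at data-dependent times. Its analysis takes eleven lemmas, which compute the vertices of the $\epsilon$-Nash polytope and compare the polytopes of $A$ and of its estimate $\hat A$.

We prove \eqref{eq:LK} without polytopes, stopping times, or any control of $\varphi(\hat A)$. The algorithm plays a fixed number of rounds and checks the signs of a kernel vector of $\hat A$. The reason this works is that $\varphi(A)$ controls the \emph{relative} error of each coordinate of the kernel vector. A small relative error preserves the sign of a coordinate, however small that coordinate is. We obtain an exact answer after $\lceil 8nU^2\log(2n^2/\delta)\rceil$ rounds (Theorem~\ref{thm:main}), and this implies \eqref{eq:LK} because $\alpha,\pi_{\min}\le 1/n$. The whole proof is in Sections~\ref{sec:prelim} and~\ref{sec:upper}. Section~\ref{sec:low} recovers the lower bounds of \cite{LK25} as a by-product.

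The theorem in \cite{LK25} is phrased for their particular algorithm. We prove its guarantee, under the same hypotheses, for a different one. Some change is unavoidable, since the algorithm as printed can err with probability close to $1$ when $\pi_{\min}$ is slightly above $\alpha$ (Appendix~\ref{apx:alg}).

\paragraph{Other related work}
The vectors $\bm w_j$ in our key identity (Lemma~\ref{lem:id}) are those of \cite{LK25}, where they point along the lines from the equilibrium to the vertices of the polytope. The identity has a classical counterpart. If $P$ is an irreducible stochastic matrix with stationary distribution $\bm\mu$, and $\bm h_j$ lists the expected hitting times of state $j$, then $(I-P)\bm h_j=\one-\bm e_j/\mu_j$; the $j$-th coordinate is Kac's return time formula. Cho and Meyer~\cite{CM00} used mean first passage times to bound the relative error of $\bm\mu$ under perturbation (see also Thiede et al.~\cite{TVW15}). We carry their idea over to skew-symmetric matrices, where the kernel vectors are not known in advance to be positive.

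Cohen~\cite{Coh86} studied perturbations of completely mixed matrix games. Maiti et al.~\cite{MJR23} gave instance-dependent sample bounds for approximate equilibria when one player has two moves. Jiang and Zhang~\cite{JZ26} identify the support of an equilibrium of a general zero-sum game from the empirical matrix, with a bound in terms of linear programming gaps and singular values. We know of no proof of \eqref{eq:LK} other than the argument in \cite{LK25}.

\section{Preliminary}\label{sec:prelim}

\subsection{Terminology}
Write $[n]=\{1,\dots,n\}$, let $\one$ be the all-one vector, and let $\bm e_j$ be the $j$-th unit vector. Inequalities between vectors are coordinatewise. A \emph{Nash equilibrium} of a skew-symmetric matrix $A$ is a vector $\bm x\ge\zero$ with $\one^\top\bm x=1$ and $\bm x^\top A\ge\zero^\top$. One exists by the minimax theorem. The matrix $A$ is \emph{non-redundant} if all its equilibria satisfy $\bm x>\zero$, and \emph{redundant} otherwise. For $\alpha\in(0,1/n]$, it is \emph{$\alpha$-redundant} if no equilibrium satisfies $\bm x\ge\alpha\one$. The task in \cite{LK25} is to output a true statement, either ``$A$ is non-redundant'' or ``$A$ is $\alpha$-redundant.'' The \emph{sample complexity} is the number of rounds played.

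\subsection{Assumptions}
The two conditions below are those of \cite{LK25}.

\paragraph{On the pay-off matrix}
\begin{condition}\label{cond:A}
The number $n\ge3$ is odd, $A=(a_{ik})\in[-1,1]^{n\times n}$ is skew-symmetric, and its kernel is spanned by one vector whose coordinates have nonzero sum.
\end{condition}
Let $\bm\pi$ be the unique vector with $A\bm\pi=\zero$ and $\one^\top\bm\pi=1$. Skew-symmetry gives $\bm\pi^\top A=\zero^\top$ as well. We include the proof of the form of Kaplansky's criterion that we need.

\begin{proposition}[cf.~\cite{Kap45}]\label{prop:kap}
Assume Condition~\ref{cond:A}. If $\bm\pi>\zero$, then $A$ is non-redundant. Otherwise no equilibrium is positive, so $A$ is redundant, and $\alpha$-redundant for every $\alpha$.
\end{proposition}
\begin{proof}
For an equilibrium $\bm x$, the nonnegative vector $\bm x^\top A$ is orthogonal to both $\bm x$ and $\bm\pi$. If either of these is positive, then $\bm x^\top A=\zero^\top$, and so $\bm x=\bm\pi$.
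\end{proof}

As in the introduction of \cite{LK25}, we write $\pi_{\min}=\min_i\pi_i$ for non-redundant $A$. For redundant $A$ we put $\pi_{\min}=0$. (With a negative value in its place, \eqref{eq:LK} would be false for every algorithm; see Appendix~\ref{apx:neg}.)

\paragraph{On the duels}
A random variable $Z$ is \emph{$1$-sub-Gaussian} if $\mathbb E[e^{\lambda(Z-\mathbb EZ)}]\le e^{\lambda^2/2}$ for all real $\lambda$. Every variable with values in $[-1,1]$ is an example.\footnote{In \cite{LK25} the notion is defined by the tail bound $\mathbb P[|Z-\mathbb EZ|\ge c]\le2e^{-c^2/2}$. That bound implies ours with $K\lambda^2$ in place of $\lambda^2$, for an absolute constant $K$ \cite[Prop.~2.5.2]{Ver18}. Under that definition, multiply $T$ in Section~\ref{sec:alg} by $K$; the proof is otherwise unchanged.}

\begin{condition}\label{cond:X}
In round $t$, the learner receives for each pair $i<k$ a $1$-sub-Gaussian result $X^{(t)}_{ik}$ with mean $a_{ik}$. The results are independent over all pairs and rounds.
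\end{condition}
We put $X^{(t)}_{ki}=-X^{(t)}_{ik}$ and $X^{(t)}_{ii}=0$, so that each round gives a skew-symmetric matrix $X^{(t)}$.

\begin{theorem}[Hoeffding's inequality, cf.~{\cite[Prop.~2.5]{Wai19}}]\label{thm:hoeff}
Let $Z_1,\dots,Z_m$ be independent $1$-sub-Gaussian variables with mean zero, and let $b_1,\dots,b_m$ be reals with $\sum_l b_l^2\le v$. Then $\mathbb P\bigl[|\sum_l b_lZ_l|\ge c\bigr]\le2\exp(-c^2/(2v))$ for all $c>0$.
\end{theorem}

\section{Deciding Whether $A$ Is Non-redundant}\label{sec:upper}
We first establish the identity behind the proof, and then give the algorithm and its analysis.

\subsection{Understanding $\varphi(A)$, as a preliminary step}
Let $A_j$ be the matrix $A$ with its $j$-th column replaced by $\one$. The parameter of \cite[Eq.~(5)]{LK25} is
\[
 \varphi(A)=\max_{i,j\in[n]}|w_{j,i}|,
 \qquad\text{where}\quad
 \bm w_j^\top=(w_{j,1},\dots,w_{j,n})=\one^\top A_j^{-1}-\bm\pi^\top .
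\]
In particular, the hypothesis $\varphi(A)\le U$ presupposes that every $A_j$ is invertible.

\begin{lemma}\label{lem:id}
Assume Condition~\ref{cond:A}, and let $A_j$ be invertible. Then $\pi_j\ne0$, $\bm w_j^\top\one=0$, and
\begin{equation}\label{eq:id}
 \bm w_j^\top A=\one^\top-\frac{1}{\pi_j}\bm e_j^\top .
\end{equation}
\end{lemma}
\begin{proof}
Since $\bm\pi^\top A_j=\bm e_j^\top$, we have $\bm w_j^\top A_j=\one^\top-\bm e_j^\top$. Coordinate $j$ of this equation says that $\bm w_j^\top\one=0$. The other coordinates say that $\bm w_j^\top A=\one^\top-c\,\bm e_j^\top$ for some real $c$. Multiplying on the right by $\bm\pi$ gives $0=1-c\pi_j$.
\end{proof}

\subsection{Algorithm and theorem}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm S} (sign test). Input: $U$ and $\delta\in(0,1)$.
\begin{enumerate}
\item Play $T=\lceil 8nU^2\log(2n^2/\delta)\rceil$ rounds, and let $\hat A=\frac1T\sum_{t=1}^TX^{(t)}$.
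\item Take any nonzero $\bm x$ with $\hat A\bm x=\zero$, scaled so that $\sum_i|x_i|=1$ and $\sum_ix_i\ge0$.
\item If $\bm x>\zero$, answer ``non-redundant.'' Otherwise answer ``redundant, hence $\alpha$-redundant.''
\end{enumerate}
\end{minipage}}
\end{center}
Step 2 is always possible, because a skew-symmetric matrix of odd order is singular.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:A} and~\ref{cond:X}, and let $\varphi(A)\le U$. With probability at least $1-\delta$, Algorithm S decides correctly whether $A$ is non-redundant. For every $\alpha\in(0,1/n]$, its sample complexity satisfies
\[
 T=\left\lceil 8nU^2\log\frac{2n^2}{\delta}\right\rceil
 \le\frac{12\,U^2}{\max\{\alpha^2,\pi_{\min}^2\}}\log\frac{n}{\delta}.
\]
\end{theorem}

The proof concerns a single event:
\begin{equation}\label{eq:good}
 \bigl|\bigl(\bm w_j^\top(A-\hat A)\bigr)_k\bigr|<\tfrac12\qquad\text{for all }j,k\in[n].
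\end{equation}

\begin{lemma}\label{lem:sign}
If \eqref{eq:good} holds, then $\bm x>\zero$ if and only if $\bm\pi>\zero$.
\end{lemma}
\begin{proof}
Let $s=\sum_ix_i\ge0$. Multiply \eqref{eq:id} on the right by $\bm x$. Since $\hat A\bm x=\zero$ and $\sum_k|x_k|=1$, we get
\begin{equation}\label{eq:rel}
 \left|s-\frac{x_j}{\pi_j}\right|=\bigl|\bm w_j^\top(A-\hat A)\bm x\bigr|<\frac12\qquad\text{for all }j\in[n].
\end{equation}
If $\bm x>\zero$, then $s=1$. So \eqref{eq:rel} gives $x_j/\pi_j>\frac12$ for all $j$, and $\bm\pi>\zero$.

If $\bm\pi>\zero$, then \eqref{eq:rel} gives $|x_j|<(s+\frac12)\pi_j$. Summing over $j$ yields $1<s+\frac12$. So \eqref{eq:rel} gives $x_j/\pi_j>s-\frac12>0$ for all $j$, and $\bm x>\zero$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $j$ and $k$,
\[
 \bigl(\bm w_j^\top(A-\hat A)\bigr)_k=\sum_{t=1}^T\sum_{i\ne k}\frac{w_{j,i}}{T}\bigl(a_{ik}-X^{(t)}_{ik}\bigr).
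\]
The terms come from different duels, so they are independent. The coefficients $w_{j,i}/T$ are not random, and their squares sum to at most $nU^2/T$. By Theorem~\ref{thm:hoeff} and a union bound over $(j,k)$, the event \eqref{eq:good} fails with probability at most $2n^2\exp(-T/(8nU^2))\le\delta$. When it holds, the answer is correct by Lemma~\ref{lem:sign} and Proposition~\ref{prop:kap}.

It remains to bound $T$. For $k\ne j$, \eqref{eq:id} gives $1=\sum_iw_{j,i}a_{ik}\le nU$. Since $n\ge3$,
\[
 T\le 24\,nU^2\log\frac n\delta+1\le12\,n^2U^2\log\frac n\delta .
\]
The claim follows because $\max\{\alpha,\pi_{\min}\}\le1/n$.
\end{proof}

\section{Lower Bound of the Sample Complexity}\label{sec:low}
Call an algorithm \emph{$(\alpha,\delta)$-PAC} if, on every input satisfying Conditions~\ref{cond:A} and~\ref{cond:X}, it stops almost surely and its answer (``non-redundant'' or ``$\alpha$-redundant'') is true with probability at least $1-\delta$. As in \cite[Sec.~4]{LK25}, no bound $U$ is promised here. Identity \eqref{eq:id} also shows how to turn a non-redundant game into a nearby redundant one. This gives the following result, proved in Appendix~\ref{apx:low}.

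\begin{theorem}\label{thm:low}
Let $0<\delta<1/3$. Let $A$ satisfy Condition~\ref{cond:A}, with $\pi_{\min}\ge\alpha$ and $\max_{i,k}|a_{ik}|\le1-1/\varphi(A)$. If the results of duels are normal with variance $1$, then the number $\tau$ of rounds of any $(\alpha,\delta)$-PAC algorithm satisfies
\[
 \mathbb E_A[\tau]\ge\frac{2\varphi(A)^2}{n-1}\log\frac{5}{12\delta}.
\]
For every odd $n\ge3$ and every $\alpha\in(0,1/n]$, there are such matrices with arbitrarily large $\varphi(A)$.
\end{theorem}

This extends the bound $\Omega(\varphi(A)^2\log\frac1\delta)$ of \cite[Thm.~19]{LK25}, obtained there by symbolic computation for $n=5,7,\dots,19$, to each fixed odd $n$. Taking $\varphi(A)$ large also gives the worst-case bound $\frac1{2\alpha^2}\log\frac5{12\delta}$ of \cite[Thm.~18]{LK25}.

\section{Concluding Remarks}
Lu and Kijima suggested that a comparison of $\varphi(\hat A)$ with $\varphi(A)$ might simplify their analysis. The proof above needs no such comparison, because it tests the empirical kernel vector against vectors $\bm w_j$ that depend only on the true matrix. It also shows that, once $U$ is given, the sample complexity need not depend on $\alpha$ or $\pi_{\min}$.

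We have not determined the optimal dependence on $n$. Like the algorithm of \cite{LK25}, ours needs $U$ as an input and samples all pairs equally often. It would be interesting to know how much an adaptive choice of pairs can save.

\appendix

\section{Supplements to Section~\ref{sec:upper}}
Nothing in the appendices is used to prove Theorem~\ref{thm:main}. This one justifies the two points on which our formulation differs from the letter of \cite[Thm.~10]{LK25}: the algorithm, and the convention for $\pi_{\min}$.

\subsection{Preliminary}\label{apx:pre}
Under Condition~\ref{cond:A}, the matrix $A_j$ is invertible if and only if $\pi_j\ne0$. One direction is in Lemma~\ref{lem:id}. For the other, suppose $\pi_j\ne0$ and $\bm y^\top A_j=\zero^\top$. Then $\bm y^\top\one=0$ and $\bm y^\top A=c\,\bm e_j^\top$ for some $c$. Multiplying by $\bm\pi$ gives $c=0$. So $\bm y$ is a multiple of $\bm\pi$ with sum zero, that is, $\bm y=\zero$. In particular, $\varphi(A)$ is defined for every non-redundant $A$.

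Let $C$ be the skew-symmetric matrix of the $n$-cycle, given by $(C\bm y)_i=y_{i+1}-y_{i-1}$ with indices modulo $n$. As $n$ is odd, its kernel is spanned by $\one$. So for $0<\kappa\le1$, the matrix $\kappa C$ satisfies Condition~\ref{cond:A} with $\bm\pi=\one/n$. The vector $\bm w_j$ is determined by $\bm w_j^\top\one=0$ and \eqref{eq:id}, so $\varphi(\kappa C)=\varphi(C)/\kappa$.

\subsection{Remark on the original algorithm}\label{apx:alg}
Let $L=\log(2n^2/\delta)$, and let hats denote quantities computed from the current empirical matrix $\hat A$. In each round $t\le\lceil2U^2L/\alpha^2\rceil+1$, Algorithm~1 of \cite{LK25} tries two exits in turn.
\begin{itemize}
\item[(a)] It answers ``non-redundant'' if $\hat\pi_{\min}>0$ and $t>2\varphi(\hat A)^2L/\hat\pi_{\min}^2$.
\item[(b)] It answers ``$\alpha$-redundant'' if $t>2\varphi(\hat A)^2L/\alpha^2$ and each of the $n$ vectors $\hat{\bm\pi}-\alpha\hat{\bm w}_j/\varphi(\hat A)$ has a coordinate below $\alpha$.
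\end{itemize}

\begin{proposition}
For every odd $n\ge3$ there are inputs satisfying the hypotheses of Theorem~\ref{thm:main}, with $\alpha<1/n$ and $\delta\le0.1$, on which that algorithm errs with probability arbitrarily close to $1$.
\end{proposition}
\begin{proof}
Take $A=C/2$ and $U=2\varphi(A)$. For small $\eta>0$, let $A'=A+\eta(\bm e_1\bm e_2^\top-\bm e_2\bm e_1^\top)$. The matrices $A'_j$ remain invertible, so $A'$ satisfies Condition~\ref{cond:A}. Its quantities $\bm\pi'$, $\bm w'_j$ and $\varphi(A')$ tend to those of $A$ as $\eta\to0$. Since $A'\one\ne\zero$, we have $0<\pi'_{\min}<1/n$. Choose $\alpha$ strictly between $\pi'_{\min}$ and $1/n$. Then $A$ is not $\alpha$-redundant.

As $\eta\to0$, we have $\alpha\to1/n$ and
\[
 \bm\pi'-\alpha\bm w'_j/\varphi(A')\longrightarrow\tfrac1n\bigl(\one-\bm w_j/\varphi(A)\bigr).
\]
The limit has a coordinate below $1/n$, because $\bm w_j$ is nonzero and sums to zero. So for small $\eta$, each vector on the left has a coordinate below $\alpha$.

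Choose $\delta\in[0.01,0.1]$ so that $N=2\varphi(A')^2L/(\pi'_{\min})^2$ is an integer. This is possible because $L$ ranges over an interval of length $\log10$, and $\varphi(A')/\pi'_{\min}\ge n\varphi(A')\ge1$ by \eqref{eq:id}. As $\eta\to0$, the number $N$ stays bounded and is eventually below $2U^2L/\alpha^2$.

Let $X^{(t)}_{12}$ equal $\frac12+\eta$ with probability $1/(1+\eta)$, and $-\frac12$ otherwise. Its mean is $\frac12=a_{12}$. Let all other duels be deterministic, so that Condition~\ref{cond:X} holds. With probability $(1+\eta)^{-N}$, which tends to $1$, we have $\hat A=A'$ in each of the first $N$ rounds. Exit (a) is then unavailable in these rounds. Exit (b) is available by round $N$, because $\alpha>\pi'_{\min}$. The algorithm therefore gives the false answer ``$\alpha$-redundant.''
\end{proof}

\subsection{Remark on $\pi_{\min}$ of a redundant game}\label{apx:neg}
Section~3.2 of \cite{LK25} writes $\pi_{\min}=\min_i\pi_i$ without assuming that $A$ is non-redundant. A negative value cannot be intended in \eqref{eq:LK}. To see this, take $n=3$, $a_{12}=a_{23}=\frac12$ and $a_{31}=\eta-1$, with $0<\eta\le\frac12$. We have $\bm w_1^\top=(0,1,-1)/a_{23}$, and cyclically for $\bm w_2$ and $\bm w_3$, so $\varphi(A)=2$. Also $\bm\pi^\top=(\frac12,\eta-1,\frac12)/\eta$. With $U=2$ and $\pi_{\min}=1-1/\eta$, the expression \eqref{eq:LK} would tend to $0$ with $\eta$. But the game with $a_{12}=a_{23}=a_{31}=\frac12$ is not $\alpha$-redundant and also has $\varphi=2$, and the two games cannot be told apart without playing a round.

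\section{Proofs of Section~\ref{sec:low}}\label{apx:low}
Like \cite{LK25}, we use the change-of-measure inequality of Kaufmann et al. We state it for normal duels.

\begin{theorem}[cf.~Lem.~1 and Eq.~(3) in \cite{KCG16}]\label{thm:KCG}
Let $A$ and $B$ be skew-symmetric, and let the results of duels be independent and normal with variance $1$. Let $\tau$ be an almost surely finite stopping time, and let $\mathcal E$ be an event determined by time $\tau$. If $\mathbb P_A[\mathcal E]\ge1-\delta$ and $\mathbb P_B[\mathcal E]\le\delta$ with $0<\delta<1/2$, then
\[
 \mathbb E_A[\tau]\sum_{i<k}\frac{(a_{ik}-b_{ik})^2}{2}\ge\log\frac5{12\delta}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Choose $i,j$ with $|w_{j,i}|=\varphi(A)$, and let
\[
 B=A+\frac{1}{w_{j,i}}\bigl(\one\bm e_i^\top-\bm e_i\one^\top\bigr).
\]
This skew-symmetric matrix differs from $A$ on $n-1$ pairs, by $1/\varphi(A)$ on each. So its entries lie in $[-1,1]$.

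We check the rest of Condition~\ref{cond:A} for $B$. Suppose $B\bm y=\zero$ and $\one^\top\bm y=0$. Then $A\bm y=-(y_i/w_{j,i})\one$, and multiplying on the left by $\bm\pi^\top$ gives $y_i=0$. So $\bm y$ is a multiple of $\bm\pi$ with sum zero, that is, $\bm y=\zero$. The kernel of $B$ is nonzero because $n$ is odd. It is therefore spanned by one vector with nonzero sum.

By Lemma~\ref{lem:id}, $\bm w_j^\top B=-\bm e_j^\top/\pi_j$. So the kernel vector of $B$ vanishes in coordinate $j$, and $B$ is redundant by Proposition~\ref{prop:kap}. On the other hand, $A$ is not $\alpha$-redundant. Applying Theorem~\ref{thm:KCG} to the event that the answer is ``non-redundant'' gives
\[
 \mathbb E_A[\tau]\cdot\frac{n-1}{2\varphi(A)^2}\ge\log\frac5{12\delta}.
\]
For the last assertion, take $A=\kappa C$ from Appendix~\ref{apx:pre} and let $\kappa\to0$.
\end{proof}

\end{document}
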